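# Learning and Filtering with Bounded Fan-In: An Efficient Algorithm and, under Sparse LPN, a Sharp Observability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of its world an agent must see in order to learn and track it efficiently. The world has $n$ Boolean fluents. Every action computes each fluent from at most $k$ fluents, where $k$ is a constant. At each step, each fluent is hidden independently with probability $q$. Actions may react to observations with a delay of one step.

When $(k+1)(1-q)^k>1$, we give a polynomial-time algorithm that misreports $O(n+\Lambda\log T)$ fluent values in expectation over $T$ steps, where $\Lambda$ is the logarithm of the number of candidate action models. It needs no assumption on fan-out, treewidth or mixing. It extends to known stochastic models, where its log loss is within a constant factor of exact Bayesian filtering, plus $O(n)$.

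Our condition allows $q$ up to $(1-o(1))\ln k/k$. Assuming that low-noise sparse learning parity with noise (LPN) is hard, we prove that this is optimal, including the leading constant. For $q\ge(1+\varepsilon)\ln k/k$ and large $k$, every polynomial-time agent makes $\Omega(nT)$ mistakes in some fully known domain with $T$ actions, for any polynomial $T$.

## 1 Introduction

An agent learns an action model in order to know what is happening where it cannot look. Shahaf, Chang, and Amir (2006) showed that everything such an agent knows can be recorded, with polynomial work per step, in a logical circuit. Reading the current state from that circuit is a satisfiability problem, and their procedure for it takes exponential time in the worst case. Their experiments reveal a random fraction of the fluents at each step, and they report that inference generally became faster as this fraction grew. This raises a basic question: how much observability makes the whole task tractable, inference included?

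We answer this question for domains of fan-in $k$, in which each new fluent value depends on at most $k$ old ones. Let $q$ be the probability that a fluent is hidden, and let $p=1-q$. For every $p>0$ the observations carry enough information, so the obstacle is computational. The evident efficient method propagates known values through the model. A fluent then stays unknown only if a chain of hidden ancestors leads back to time $0$. At time $t$ this has probability at most $(qk)^t$, which suggests a threshold at $q=1/k$.

The threshold is higher by a factor of $\ln k$.

* **Algorithm** (Sections 3 and 4). Suppose that $(k+1)p^k>1$ and that actions do not depend on the latest observation. Then an agent can learn and track every domain of fan-in $k$ with $n^{O(k)}$ operations per step, for fixed $k$. If the model is known, it makes $O(n)$ expected mistakes in an infinite run. The method also tracks known stochastic domains.
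* **Hardness** (Section 5). Suppose that $p^k\le k^{-1-\varepsilon}$, that $k$ is large, and that sparse LPN is hard. Then no polynomial-time agent can track all domains of fan-in $k$ with polynomially many actions, even when it is given the model.

The algorithm tolerates more hiding than $1/k$ for every $k\ge3$. For $k=10$ it tolerates 21%, and for $k=30$ more than 10%. It outputs state estimates, and does not decide entailment from the exact belief state.

**Related Work** Logical filtering (Amir & Russell 2003) and its extension to learning (Amir 2005; Amir & Chang 2008) maintain compact formulas for restricted actions, such as STRIPS or one-to-one actions. Circuit representations (Shahaf, Chang, & Amir 2006; Shahaf & Amir 2007) cover all deterministic actions and are the closest work to ours. They bound the cost of an update, but give no polynomial bound for a query. Statistical learners for incomplete observations (Mourão et al. 2012; Kikaj et al. 2026) are evaluated mainly by experiment. Error bounds for factored probabilistic filters (Boyen & Koller 1998; Rebeschini & van Handel 2015) rely on mixing, which deterministic actions need not have. We know of no earlier efficient tracking guarantee for arbitrary domains of fan-in $k$ beyond the range of propagation.

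Our observation model resembles random probing of circuits (Ishai, Sahai, & Wagner 2003). Ananth, Ishai, and Sahai (2018) study how the tolerable leakage depends on the gate basis. Their circuits draw fresh random bits, whereas our hard domains are deterministic.

We borrow several tools. The weight update is that of specialist experts (Freund et al. 1997), with confidences as in Blum and Mansour (2007). The recursion on pinned variables recalls Weitz (2006). The change of measure that produces $p^{-k}$ is akin to the encoding arguments of Lovett, Wu, and Zhang (2020) and Park and Pham (2024). Storing LPN noise in compressed form comes from structured-seed generators (Ragavan, Vafa, & Vaikuntanathan 2024; Applebaum et al. 2025). The sharp constant in our lower bound uses a theorem of O'Donnell et al. (2014).

## 2 A Tracking Problem

EXAMPLE A hall has two switches and many lamps. Restoring the power lights every lamp exactly when the switches disagree. Suppose that both switches are hidden. No lamp reveals the position of either switch, so propagation determines no hidden lamp. Yet one observed lamp determines all the others. An efficient agent must exploit such relations among hidden fluents, however they overlap.

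The fluents are $1,\dots,n$, a state is a vector $s\in\{0,1\}^n$, and $A$ is a finite set of actions. Throughout, $k\le n$ and $p\in(0,1)$ are constants.

**Definition 2.1** *A **rule** is a set of $k$ fluents, its parents, together with a Boolean function of them. A domain has **fan-in $k$** if, for every action $a$ and fluent $f$, some rule $r_{a,f}$ gives the value of $f$ after $a$ from the state before $a$.*

A fluent may be a parent in any number of rules. Conditional effects are allowed. An action that can fail is modeled by counting its precondition fluents among the parents.

The agent starts with lists $C_{a,f}$ of candidate rules, with $r_{a,f}\in C_{a,f}$. Put
$$\Lambda=\sum_{a,f}\ln|C_{a,f}|.$$
A known model has $\Lambda=0$. With no prior knowledge, not even of the parents, $\Lambda\le|A|\,n\,(k\ln n+2^k)$.

For a set $U$ of fluents, let $s_{-U}$ be the restriction of $s$ to the fluents outside $U$.

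**Definition 2.2 (Tracking under Random Observation)** *The world starts in an arbitrary state $s_0$, and action $a_t$ takes $s_{t-1}$ to $s_t$. At each time $t\ge0$, a fresh set $U_t$ includes each fluent independently with probability $q=1-p$. The agent sees the action and the observation $o_t=(s_t)_{-U_t}$, and outputs a state $\hat s_t$. A **mistake** is a pair $(t,f)$ with $\hat s_t(f)\ne s_t(f)$. The action $a_t$ may depend on everything that happened up to time $t-2$, but on nothing later.*

This covers fixed plans, demonstrators who know the true state, and feedback control with a delay of one step.

**Proposition 2.3** *For every $p>0$, an agent with unlimited computation has $\hat s_t\neq s_t$ at no more than $(n\ln2+\Lambda)/p$ steps in expectation.*

PROOF At time $t$, pick a uniformly random pair of initial state and model that is consistent with $o_0,\dots,o_{t-1}$, and output the state it predicts. Suppose that a fraction $\phi_t$ of these pairs predict wrongly. Each of them is eliminated by $o_t$ with probability at least $p$. By Jensen's inequality, the logarithm of the number of pairs falls by at least $p\phi_t$ in expectation. It starts at $n\ln 2+\Lambda$ and stays nonnegative. ■

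## 3 Update of Forecasts

We represent the agent's knowledge by a device that predicts the fluents in order.

**Definition 3.1** *A **forecaster** $\pi$ assigns to each partial assignment $\sigma$ and fluent $f$ a positive probability distribution $\pi_f^\sigma$ on $\{0,1\}$. This distribution depends only on the restriction of $\sigma$ to the fluents before $f$. The **loss** of $\pi$ on a state $s$ is*
$$L(\pi,s)=\mathbb E_U\sum_{f=1}^n-\ln\pi_f^{s_{-U}}(s(f)),$$
*where $U$ includes each fluent independently with probability $q$.*

The term of $f$ is independent of whether $f\in U$. Therefore:

(∗) The hidden fluents contribute $qL(\pi,s)$ to this expectation, and the observed fluents contribute $pL(\pi,s)$.

An action is presented to the algorithm as **tables** $K=(K_f)$. Table $K_f$ has a set $\mathrm{pa}(f)$ of $k$ parents. For each assignment to them, it gives a positive distribution on the new value of $f$. The tables need not be correct. Their loss on a transition from $s$ to $s'$ is
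$$H(K,s,s')=\sum_f-\ln K_f(s'(f)\mid s).$$

**Algorithm Overview** (see Figure 1): We are given a forecaster $\pi$ for the old state, an observation $o$ of that state, and tables $K$. We define a forecaster $\pi'=\text{PROGRESS}(\pi,o,K)$ for the new state.

A *node* of depth $d\le k$ is a partial assignment $\rho$ that extends $o$ by $d$ hypothetical values. Its children are the assignments $\rho\cup\{v\mapsto b\}$, written $\rho vb$. Let $\mathrm{free}(\rho,f)$ be the set of parents of $f$ that $\rho$ leaves unassigned. A node predicts $f$ by averaging the children that assign one of these parents. When $f$ is observed, the node shifts weight toward the children that predicted it well.

The size of the shift is essential. For $d\ge0$ and $1\le u\le k-d$, define
$$\omega(d,u)=\frac{\binom{k-u}{d}}{u\binom{u+d}{d}},\qquad c(d,u)=\frac{\omega(d,u)}{\omega(d,1)}\in(0,1].$$

> **PROCEDURE** PROGRESS$(\pi,o,K)$, evaluated at $\sigma$
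>
> 1. For every node $\rho$ of depth less than $k$, fluent $v$ unassigned by $\rho$, and bit $b$, set $w^\rho(v,b):=\pi^\rho_v(b)$.
> 2. For $f=1,\dots,n$, perform steps 3–5.
> 3. Visit the nodes $\rho$ in order of decreasing depth $d$. Let $u=|\mathrm{free}(\rho,f)|$. Skip the node if $u>k-d$. If $u=0$, set $Q^\rho:=K_f(\cdot\mid\rho)$. Otherwise call the node *active*, and set
> $$Q^\rho:=\frac{\sum_{v,b} w^\rho(v,b)\,Q^{\rho vb}}{\sum_{v,b} w^\rho(v,b)},$$
> where $v$ ranges over $\mathrm{free}(\rho,f)$ and $b$ over $\{0,1\}$.
> 4. Output $(\pi')^\sigma_f:=Q^o$.
> 5. If $\sigma$ assigns a value $y$ to $f$, then for every active $\rho$, every $v\in\mathrm{free}(\rho,f)$ and every $b$, multiply $w^\rho(v,b)$ by
> $$1-c(d,u)+c(d,u)\,Q^{\rho vb}(y)/Q^\rho(y).$$
>
> Figure 1: Progressing a forecaster.

The children used in step 3 have $u-1\le k-(d+1)$ free parents, so they were not skipped. Step 4 uses only the values of $\sigma$ before $f$, so $\pi'$ is a forecaster.

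EXAMPLE (CONT.) Here $k=2$ and $c(1,1)=1$. Take nearly deterministic tables and uniform initial weights. Each node of depth 1 supposes a position for one switch. After one lamp is observed, it puts nearly all its weight for the other switch on the matching position. All these nodes now predict the remaining lamps correctly, and so does the root.

**Correctness of the Algorithm:** Put
$$R=\frac{p^{-k}-1}{k}.$$
Then $R<1$ exactly when $(k+1)p^k>1$.

**Theorem 3.2** *Fix any states $s,s'$, forecaster $\pi$ and tables $K$. Let $U$ include each fluent independently with probability $q$, and let $\pi'=\mathrm{PROGRESS}(\pi,s_{-U},K)$. Then*
$$\mathbb E_U\,L(\pi',s')\le H(K,s,s')+R\cdot L(\pi,s).$$

INTUITION: A node whose hypotheses are true holds an observation that the agent could have received. We can therefore charge its loss to that other observation. The coefficients $c(d,u)$ are chosen so that the total charge to a node is exactly the quantity that its weight update controls.

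Fix for now a set $U'$, and let $\sigma=s'_{-U'}$. The computation at a node depends only on its assignment, its depth and $\sigma$. It does not depend on which of the node's values came from $o$. So steps 1, 3 and 5 define a computation for every pair of an assignment and a depth.

Let $\mathrm{loss}_f(U,d)$ be the value of $-\ln Q^\rho(s'(f))$ in round $f$, for $\rho=s_{-U}$ at depth $d$. Write $u_f(U)=|\mathrm{pa}(f)\cap U|$. If $1\le u_f(U)\le k-d$, put
$$G_f(U,d)=c(d,u_f(U))\sum_{v\in\mathrm{pa}(f)\cap U}\big[\mathrm{loss}_f(U,d)-\mathrm{loss}_f(U\setminus\{v\},d+1)\big].$$
Otherwise put $G_f(U,d)=0$.

**Lemma 3.3** *For every $U$ and every $d<k$,*
$$\sum_{f\notin U'}G_f(U,d)\le\sum_{v\in U}-\ln\pi_v^{s_{-U}}(s(v)).$$

PROOF Consider the node $\rho=s_{-U}$ at depth $d$. Its weights initially sum to $|U|$. Step 5 preserves this sum, by the definition of $Q^\rho$.

Let $w_v$ be the final value of $w^\rho(v,s(v))$. Concavity gives $\ln(1-c+cx)\ge c\ln x$ for $c\in[0,1]$. Applying this to every update of these weights yields
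$$\sum_{f\notin U'}G_f(U,d)\le\sum_{v\in U}\big[\ln w_v-\ln\pi_v^\rho(s(v))\big].$$
Finally, $\sum_{v\in U}\ln w_v\le\sum_{v\in U}(w_v-1)\le0$. ■

**Lemma 3.4** *For every $f$, with $h_f=-\ln K_f(s'(f)\mid s)$,*
$$\mathbb E_U\,\mathrm{loss}_f(U,0)-h_f=\sum_{d=0}^{k-1}(q/p)^d\,\omega(d,1)\,\mathbb E_U\,G_f(U,d).$$

PROOF Fix $U$ and let $j=u_f(U)$. Remove the $j$ hidden parents of $f$ from $U$ one at a time, in uniformly random order, increasing the depth by one each time. The final node has no free parent, so its loss is $h_f$. Thus $\mathrm{loss}_f(U,0)-h_f$ is the sum of the successive differences.

The probability that the first $d$ removals form a given set $B$, and that the next is a given $v$, is $1/\big(\binom jd(j-d)\big)$. Hence
$$\mathrm{loss}_f(U,0)-h_f=\sum_{B\subsetneq\mathrm{pa}(f)\cap U}\ \frac{G_f(U\setminus B,d)}{u\binom{u+d}{d}\,c(d,u)},$$
where $d=|B|$ and $u=j-d$.

Take the expectation over $U$, and change variables to $V=U\setminus B$. We have $\Pr[U=V\cup B]=(q/p)^d\Pr[U=V]$. Given $V$ with $u_f(V)=u\ge1$, the set $B$ can be any of the $\binom{k-u}{d}$ subsets of size $d$ of $\mathrm{pa}(f)\setminus V$. So the coefficient of $\Pr[U=V]\,G_f(V,d)$ is
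$$(q/p)^d\,\omega(d,u)/c(d,u)=(q/p)^d\,\omega(d,1).\qquad■$$

PROOF OF THEOREM 3.2 Since $\omega(d,1)=\binom{k}{d+1}/k$ and $1+q/p=1/p$,
$$\sum_{d=0}^{k-1}(q/p)^d\,\omega(d,1)=\frac pq\,R.$$
Sum Lemma 3.4 over $f\notin U'$ and apply Lemma 3.3. By (∗), the right side of Lemma 3.3 has expectation $qL(\pi,s)$. We obtain
$$\mathbb E_U\sum_{f\notin U'}\mathrm{loss}_f(U,0)\le\sum_{f\notin U'}h_f+pR\,L(\pi,s).$$
Now let $U'$ be random, with the same law as $U$ and independent of it. By (∗) for $\pi'$, the left side averages to $p\,\mathbb E_UL(\pi',s')$. The sum on the right averages to $pH(K,s,s')$. Divide by $p$. ■

COMPLEXITY The procedure reads $\pi$ only at extensions of $o$ by fewer than $k$ values. So, once the next observation arrives, we evaluate $\pi'$ at its $O((2n)^{k-1})$ such extensions, store the results, and discard $\pi$. One evaluation takes $O(kn(2n)^k)$ arithmetic operations. A step therefore takes $O(k(2n)^{2k})$ operations and stores $O((2n)^k)$ numbers, whatever the length of the run.

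We state our bounds for exact arithmetic. Lemma 3.4 holds for any deterministic computation at the nodes, and Lemma 3.3 compares a node only with the values that its children actually report. Relative rounding error $\zeta\ll1/n$ thus adds $O(n^2\zeta)$ to Lemma 3.3, and errors do not compound between steps. The tables used below have entries at least $(t+1)^{-2}/2$ at step $t$. Floating-point numbers of $O(\log(nt))$ bits then suffice, at an additive cost of $O(1/(1-R))$ in the bounds of Section 4.

## 4 Forecast-based Algorithms

### 4.1 Unknown Action Models

A rule in $C_{a,f}$ is *refuted at step $t$* if $a_t=a$, all its parents are observed at time $t-1$, and $f$ is observed at time $t$ with a value that contradicts the rule. Figure 2 combines refutation with forecasting.

> **PROCEDURE** FORECAST-SLAF
>
> Let $\pi_0$ be the uniform forecaster. Perform step 4 for $t=0$, and all steps for $t=1,2,\dots$
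>
> 1. For each $f$, draw a uniformly random rule from those in $C_{a_t,f}$ that were not refuted by step $t-2$.
> 2. Let $K_{t,f}$ give probability $1-(t+1)^{-2}$ to the value of that rule.
> 3. Set $\pi_t:=\text{PROGRESS}(\pi_{t-1},o_{t-1},K_t)$.
> 4. For each $f$, let $\hat s_t(f)$ be the observed value if there is one, and otherwise a most probable value under $(\pi_t)_f^{o_t}$.
>
> Figure 2: Simultaneous learning and filtering.

**Theorem 4.1** *Suppose that $(k+1)p^k>1$. In every domain of fan-in $k$, under Definition 2.2, the expected number of mistakes of FORECAST-SLAF up to time $T$ is at most*
$$\frac{2n+12(k+1)\,\Lambda\ln(T+1)}{1-R}.$$
*Over the entire run, the expected number of pairs $(t,f)$ at which the drawn rule, applied to $s_{t-1}$, differs from $s_t(f)$ is at most $4(k+1)\Lambda$. A step takes $O(k(2n)^{2k})$ arithmetic operations and a scan of the rule lists of $a_t$.*

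PROOF We first count wrong draws. Fix $(a,f)$. Let $V_t$ be the set of rules in $C_{a,f}$ not refuted by step $t$, with $V_{-1}=V_0=C_{a,f}$. If $a_t=a$, let $\phi_t$ be the fraction of rules $r\in V_{t-2}$ with $r(s_{t-1})\ne s_t(f)$. Otherwise let $\phi_t=0$.

The history up to time $t-2$ determines $a_t$, $s_{t-1}$, $s_t$ and $\phi_t$. Given that history, each wrong rule is refuted at step $t$ with probability $p^{k+1}$. By Jensen's inequality,
$$\mathbb E\ln|V_t|\le\mathbb E\ln|V_{t-2}|-p^{k+1}\,\mathbb E\phi_t.$$
The true rule is never refuted, so $\sum_t\mathbb E\phi_t\le2p^{-k-1}\ln|C_{a,f}|$. Since $p^k>1/(k+1)\ge2^{-k}$, we have $p^{-k-1}\le2(k+1)$. Summing over $(a,f)$ gives the bound $4(k+1)\Lambda$.

Put $H_t=H(K_t,s_{t-1},s_t)$. A wrong draw contributes $2\ln(t+1)$ to $H_t$, and a right one contributes $-\ln(1-(t+1)^{-2})$. Because $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$,
$$\sum_{t=1}^T\mathbb EH_t\le n\ln2+8(k+1)\Lambda\ln(T+1).$$

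Put $L_t=L(\pi_t,s_t)$. Condition on the history up to time $t-2$ and on the rules drawn at steps $t-1$ and $t$. This fixes $s_{t-1},s_t,\pi_{t-1}$ and $K_t$, while $U_{t-1}$ remains fresh. Theorem 3.2 gives $\mathbb EL_t\le\mathbb EH_t+R\,\mathbb EL_{t-1}$. As $L_0=n\ln2$,
$$\sum_{t=0}^T\mathbb EL_t\le\frac{n\ln2+\sum_{t=1}^T\mathbb EH_t}{1-R}.\tag{1}$$
A mistake requires that the true value had forecast probability at most $1/2$. Since $U_t$ is independent of $(\pi_t,s_t)$, the expected number of mistakes at time $t$ is at most $\mathbb EL_t/\ln2$. Now use $8/\ln2<12$. ■

In particular, with a known model the agent makes at most $2n/(1-R)$ expected mistakes in an infinite run. With probability one, it reports the exact state from some time on.

### 4.2 Stochastic Actions

Now let each action draw the new fluents independently given the old state, each from a known table with $k$ parents. This is a dynamic Bayesian network without edges inside a time slice. Its tables may be deterministic. Let $\mathcal H_t$ be the conditional entropy of $s_t$ given $s_{t-1}$, in nats.

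**Theorem 4.2** *Suppose that $(k+1)p^k>1$, the tables are known, and the action sequence is fixed in advance. With $O(k(2n)^{2k})$ operations per step, one can maintain forecasters $\pi_t$ such that*
$$\sum_{t=0}^T\mathbb E\,L(\pi_t,s_t)\le\frac{2n\ln2+\sum_{t=1}^T\mathcal H_t}{1-R}.$$
*Every sequence of forecasters computed from past observations, including the exact Bayesian one, has expected total loss at least $\sum_{t=1}^T\mathcal H_t$.*

PROOF Let $K_t$ mix the true tables with the uniform distribution, giving the latter weight $(t+1)^{-2}$. Iterate PROGRESS from the uniform forecaster. The states are independent of the hidden sets, so we may condition on them and obtain (1) as before. Moreover $\sum_t\mathbb EH_t\le n\ln2+\sum_t\mathcal H_t$.

For the second claim, given $s_{t-1}$, the value $s_t(f)$ is independent of everything on which its forecast depends. Its expected loss is therefore at least its conditional entropy given $s_{t-1}$. These entropies sum to $\mathcal H_t$. ■

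## 5 Hardness Results

Call a matrix $M$ over $\mathbb F_2$ **$(S,\nu)$-secure** if no circuit of size $S$ distinguishes $Mz+e$ from a uniform vector with advantage more than $1/S$. Here $z$ is uniform, and $e$ has independent Bernoulli$(\nu)$ entries. Negations do not count toward size. In a *random 3-sparse matrix*, the rows are independent, and each is a sum of three independent uniformly random unit vectors.

**Assumption 5.1 (Sparse LPN)** *For all constants $C$ and $a$, a random 3-sparse $Cd\times d$ matrix is $(d^a,d^{-2/3})$-secure with probability $1-o(1)$ as $d\to\infty$.*

Sparse LPN goes back to Alekhnovich (2003). For its use with inverse-polynomial noise, see Applebaum, Barak, and Wigderson (2010) and Dao and Jain (2024). We need only random matrices, linearly many equations and polynomial security.

**Theorem 5.2** *Under Assumption 5.1, for every $\varepsilon>0$ there is a $k_0$ with the following property. Let $k\ge k_0$ and $p^k\le k^{-1-\varepsilon}$. Let $T=T(n)$ be any polynomial, and take any randomized agent that runs in time polynomial in $n$ and $T$. For infinitely many $n$, there are a domain of fan-in $k$ with $n$ fluents and $T$ actions, an initial state, and a fixed sequence of $T$ actions on which the agent makes at least $nT/(200k)$ mistakes in expectation. This holds even if the agent is given the action model and all the observations in advance.*

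For large $k$, the inequality $q\le(1-\varepsilon)\ln k/k$ implies $(k+1)p^k>1$. The inequality $q\ge(1+\varepsilon)\ln k/k$ implies $p^k\le k^{-1-\varepsilon}$. Under Assumption 5.1, Theorems 4.1 and 5.2 thus place the threshold at
$$q=(1+o(1))\frac{\ln k}{k}.$$
By Proposition 2.3, the failure above the threshold is computational once $T$ is much larger than $n$.

INTUITION: Each action decrypts the next state, using noisy parities of the current state as the key stream. We build gates whose outputs stay pseudorandom unless nearly all of their $k$ inputs are observed. That event has probability about $p^k$, and each fluent feeds about $k$ gates. When $kp^k$ is small, the exposure does not spread.

### 5.1 Registers

A *register* is a block of $\ell$ fluents. It stores two bits, its parity and a *flag*. Both must stay uncertain unless almost the whole register is observed.

**Lemma 5.3** *For every rational $\xi\in(0,1/2)$ there are constants $C_0,B,\ell_0$ as follows. For every multiple $\ell$ of $\ell_0$, there are a nonconstant function $\mathrm{flag}:\{0,1\}^\ell\to\{0,1\}$ and a family of **safe** sets of positions such that:*

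1. *A set that omits each position independently with probability $p$ is unsafe with probability at most $C_0p^{(1-\xi)\ell}$.*
2. *Fix the bits outside a safe set arbitrarily, and draw the bits inside it uniformly. Then each flag value has probability at least $1/B$, and the parity is uniform and independent of the flag.*

PROOF We use Theorem 3 of O'Donnell et al. (2014). Suppose that a Boolean function is not a parity, and that at least $b$ variables must be fixed to make it constant. The theorem states that every affine subspace on which its $j$-fold composition is constant has codimension $\Omega(b^{j-1})$.

As they do, apply this to the function of Ambainis (2006), which is $(x_1x_2+x_2x_3+x_3x_4-x_1x_4)/2$ on $\{\pm1\}^4$. It has real degree 2 and $b=3$. We obtain a function $g:\mathbb F_2^N\to\{0,1\}$ of real degree at most $D=2^j$ that is nonconstant on every affine subspace of codimension less than $\kappa$, where $\kappa=\Omega(3^j)$. Put $\alpha=\xi/D$, and choose $j$ so that $(1-\alpha)^\kappa\le\xi$.

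Give each position $v$ a type $\tau_v\in\mathbb F_2^N$, so that the types have exactly the frequencies of the distribution Bernoulli$(\alpha)^N$. This is possible for all multiples $\ell$ of a suitable $\ell_0$. Define
$$\mathrm{flag}(x)=g\Big(\sum_vx_v\tau_v\Big).$$
All types occur, so the flag is nonconstant. Call a set $I$ safe if

* the types of its positions span a subspace of codimension less than $\kappa$, and
* for every $Z\subseteq[N]$ with $|Z|\le D$, some $v\in I$ has a type that vanishes on $Z$.

If the first condition fails, then for some subspace of codimension $\kappa$, the set $I$ omits all positions whose types lie outside it. Membership in such a subspace determines $\kappa$ coordinates from the others. So at most a fraction $(1-\alpha)^\kappa\le\xi$ of the positions have types inside it. If the second condition fails, then $I$ omits all positions whose types vanish on some such $Z$. These form a fraction at least $1-\alpha D=1-\xi$. A union bound proves claim 1, with $C_0=2^{N^2}+2^N$.

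For claim 2, the vector $\sum_vx_v\tau_v$ is uniform on an affine subspace on which $g$ is nonconstant. So $B=2^N$ suffices. Expand $g$ into Fourier characters $\chi_Z$ with $|Z|\le D$. Flipping a bit of $I$ whose type vanishes on $Z$ changes the parity and preserves $\chi_Z$. Thus $(-1)^{\mathrm{parity}}$ is orthogonal to each $\chi_Z$, including $\chi_\emptyset$, and hence to the flag. For two bits, this gives the claimed uniformity and independence. ■

### 5.2 The Domain

Choose $\xi$ and an integer $m>21$ with $(1+\varepsilon)(1-\xi)(1-21/m)>1$. Let $\ell$ be the largest multiple of $\ell_0$ that is at most $k/m$, and put $\gamma=4C_0p^{(1-\xi)\ell}$. Then
$$\gamma\le4C_0\,k^{-(1+\varepsilon)(1-\xi)(1/m-\ell_0/k)}.$$
So we can choose $k_0$ such that $k\ge k_0$ implies
$$\ell\ge100,\qquad\gamma\le1/2,\qquad20e^{21}\,\ell\,\gamma^{m-21}<1.\tag{2}$$

From now on these quantities are constants, and asymptotics refer to a parameter $\lambda\to\infty$. Put
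$$\nu=2m\lambda^{-2/3},\qquad\mu=2B^4\nu,\qquad h=\lceil\gamma\lambda/20\rceil.$$
The state consists of $\lambda$ *banks* of $\lambda$ registers each, so $n=\ell\lambda^2$. We make the following choices independently for each bank and each time $t=0,\dots,T$.

**Wiring.** Bank $b$ has $\ell\lambda$ *gates*, one for each fluent in the $b$-th register of each bank. We say that the gate *writes* that fluent. A gate has $m$ *slots*, each holding an independent uniformly random register of bank $b$, and it *reads* these registers. Its output is the sum modulo 2 of the parities in its slots, plus 1 if it reads at least two distinct flagged registers. Together, the gates of time $t$ define a map $F_t:\{0,1\}^n\to\{0,1\}^n$ of fan-in $m\ell\le k$.

**State.** A pair of distinct registers is *private* if exactly one gate reads both. That gate *owns* the pair. Two distinct private pairs *conflict* if some gate reads a register of each. In particular, overlapping pairs conflict. Draw a conflict-free set $X$ of private pairs, with probability proportional to $\mu^{|X|}$. Flag exactly the registers that belong to pairs in $X$. Fill each register with a uniformly random string having its assigned flag. This defines $s_t$.

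For a set $Y$ of private pairs, let $e(Y)$ be the sum modulo 2 of the unit vectors of their owners. As $X$ is conflict-free, a gate reads two distinct flagged registers exactly when it owns a pair of $X$, and it owns at most one. So the output vector of the bank is a linear function of the parities, plus $e(X)$.

**Actions.** Let $y_t=F_t(s_t)$. For $t<T$, put $\mathrm{pad}_{t+1}=y_t\oplus s_{t+1}$, and let $a_{t+1}$ be the action
$$s\mapsto F_t(s)\oplus\mathrm{pad}_{t+1}.$$
This action is deterministic, has fan-in $k$, and takes $s_t$ to $s_{t+1}$. The agent is given all wirings and pads.

### 5.3 Exposed Registers

The following notions serve only the analysis. They depend on the wirings and hidden sets, but not on the states. Let $S$ be a power of $\lambda$, to be fixed in Section 5.5.

A register is *tainted* at time $t$ if its set of hidden positions is unsafe, or if one of its fluents is written by a gate that was spoiled at time $t-1$. In each bank, let $E$ be the smallest set of registers that contains the tainted ones and leaves every gate with either no slot or at least six slots outside $E$. Such sets are closed under intersection, so $E$ exists. A gate is *spoiled* if all its slots lie in $E$.

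Let $M$ be the matrix with a row for each unspoiled gate and a column for each register outside $E$, whose entries count slots modulo 2. The bank *succeeds* if:

* (a) fewer than $h$ gates are spoiled, and $|E|\le\gamma\lambda$;
* (b) each register is read by at most $\ln\lambda$ gates, any four slots of a gate include two that hold a private pair, and any set of at most $\lambda/(100m)$ registers is read by at most $\ell\lambda/8$ gates;
* (c) $M$ is $(S,\nu)$-secure.

If the bank does not succeed, we declare all its gates spoiled.

**Lemma 5.4** *Each bank succeeds at each time $t\le T$ with probability $1-o(1)$, uniformly over banks and times.*

PROOF The tainted registers at time $t$ are independent of the wiring of time $t$. We first show that a bank with any fixed set of at most $\gamma\lambda/2$ tainted registers succeeds with probability $1-o(1)$.

*Condition (a).* Build $E$ by repeatedly taking a new gate with at most five slots outside the current set, and adding its registers. This process takes exactly the spoiled gates. During its first $h$ steps, the set has size at most $\gamma\lambda/2+5h\le\lfloor\gamma\lambda\rfloor$. So if (a) fails, some set of $\lfloor\gamma\lambda\rfloor$ registers contains all slots of $h$ gates. By (2), this has probability at most
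$$\binom{\lambda}{\lfloor\gamma\lambda\rfloor}\binom{\ell\lambda}{h}\gamma^{mh}\le\Big(\frac e\gamma\Big)^{20h}\Big(\frac{20e\ell}{\gamma}\Big)^h\gamma^{mh}=\big(20e^{21}\ell\gamma^{m-21}\big)^h=o(1).$$

*Condition (b).* The number of gates that read a register is binomial with constant mean. It exceeds $\ln\lambda$ with probability $\lambda^{-\omega(1)}$.

Next, fix a gate and two disjoint pairs of its slots. Given the other gates, each pair independently fails to be private with probability $O(1/\lambda)$. There are $O(\lambda)$ such choices, so with probability $1-O(1/\lambda)$ no choice has two failures.

Finally, a gate reads a given set of at most $\lambda/(100m)$ registers with probability at most $1/100$. By Hoeffding's inequality and a union bound, the last requirement fails with probability at most $2^\lambda e^{-\ell\lambda/40}=o(1)$.

*Condition (c).* Condition on a set $E$ with $|E|\le\gamma\lambda$, on which slots lie in $E$, and on their values. Moving the other slots within the complement of $E$ does not change the process that builds $E$. These slots are therefore independent and uniform among the $d=\lambda-|E|\ge\lambda/2$ remaining registers. Each row of $M$ is thus a sum of a prescribed number, between 6 and $m$, of independent uniform unit vectors.

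We generate such an $M$ from a random 3-sparse matrix $M_0$ with $8\ell md$ rows, drawn as ordered triples of indices. Keep the first half of the rows as they are. In the second half, pair up rows with the same first index, and add the two rows of each pair. At most $d$ rows stay unpaired, so this gives at least $\ell md$ independent sums of four uniform unit vectors. Every integer from 6 on is a sum of threes and fours. Hence we can form the rows of $M$, with the correct distribution, by adding disjoint nonempty groups of at most $m$ rows of $M_0$.

These additions map uniform vectors to uniform vectors. They map noise of rate $d^{-2/3}$ to independent noise of rates at most $\nu$, and further independent noise raises all rates to $\nu$. So $M$ is $(S,\nu)$-secure whenever $M_0$ is $(S+8\ell md,\,d^{-2/3})$-secure. By Assumption 5.1, this has probability $1-o(1)$.

*Few registers are tainted.* Suppose that all banks have at most $\gamma\lambda/2$ tainted registers at time $t-1$, and condition on these sets. The gates of a bank are exchangeable, so each is spoiled with probability at most $h/(\ell\lambda)+o(1)$. A register is written by $\ell$ gates. By Lemma 5.3, it is tainted at time $t$ with probability at most $\gamma/4+\gamma/20+o(1)$.

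The registers of one bank are written by different banks, so they are tainted independently. More than $\gamma\lambda/2$ of them are tainted with probability $e^{-\Omega(\lambda)}$. The same holds at time $0$, when only unsafe sets cause taint. A union bound over the polynomially many banks and times completes the proof. ■

### 5.4 Unspoiled Gates

Fix all wirings and hidden sets, and consider a bank that succeeds at some time. Its *disclosure* $Z$ consists of its observed fluents, the contents of the registers in $E$, and the set $X_0$ of pairs in $X$ that meet $E$.

**Lemma 5.5** *For large $\lambda$, no circuit of size $S$ that is given $Z$ distinguishes the outputs of the unspoiled gates from fresh uniform bits with advantage more than $4/S$.*

PROOF There are $O(\lambda)$ private pairs, and any $j$ of them all lie in $X$ with probability at most $\mu^j$. Since $\lambda\mu=O(\lambda^{1/3})$, we have $|X_0|\le\lambda^{0.4}$ except with probability $\lambda^{-\omega(1)}$. Fix a disclosure that satisfies this bound. It suffices to bound the conditional advantage by $3/S$.

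*The conditional distribution.* Let $W$ be the set of private pairs that avoid $E$ and conflict with no pair of $X_0$. For a register $i\notin E$, let $\theta_i$ be the likelihood of its observed bits given flag 1, divided by their likelihood given flag 0. Its hidden set is safe, so Lemma 5.3 and Bayes' rule give $B^{-2}\le\theta_i\le B^2$.

Let $Y$ include each pair $\{i,i'\}\in W$ independently, with odds $\mu\theta_i\theta_{i'}$. The inclusion probabilities lie between $\nu$ and $\mu':=B^4\mu$. The pairs of a conflict-free set are disjoint, so their likelihood ratios multiply. Hence, given $Z$, the set $X_1=X\setminus X_0$ is distributed as $Y$ conditioned on being conflict-free.

Given $Z$ and $X$, the vector $z$ of parities outside $E$ is uniform, by Lemma 5.3. So the unspoiled outputs equal $Mz+e(X_1)$ plus a vector determined by $Z$, with $z$ independent of $X_1$. Absorb that vector into the circuit. Let $\delta(x)$ be the probability that the circuit accepts $Mz+x$, minus the probability that it accepts a uniform vector. We must bound $|\mathbb E\,\delta(e(X_1))|$.

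*Independent noise.* Suppose that $x$ has independent coordinates, with rates in $[\nu,1/2]$ outside a set $J$. We claim that
$$|\mathbb E\,\delta(x)|\le(1-2\nu)^{-|J|}/S.\tag{3}$$
Indeed, Bernoulli$(r)$ equals $(1-\beta)\,$Bernoulli$(\nu)+\beta\,$Bernoulli$(1-\nu)$ for $\beta=(r-\nu)/(1-2\nu)$. The quantity $|\beta|+|1-\beta|$ equals 1 when $r\in[\nu,1/2]$, and never exceeds $1/(1-2\nu)$. Thus the law of $x$ is a signed combination of translates of Bernoulli$(\nu)$ noise, with total absolute weight at most $(1-2\nu)^{-|J|}$. By (c), each translate gives advantage at most $1/S$. This proves (3).

By (b), each pair conflicts with at most $\Delta=O(\ln^2\lambda)$ others. Every unspoiled gate has six slots outside $E$, so by (b) it owns a pair that avoids $E$. Therefore the set $J_0$ of unspoiled gates that own no pair of $W$ has size at most $\Delta\lambda^{0.4}$. In particular, $\nu|J_0|=o(1)$.

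Condition on $V\subseteq Y$ for some $V\subseteq W$. Then $e(Y)$ has independent coordinates, because each pair has one owner. Their rates lie in $[\nu,1/2]$, except on $J_0$ and on the owners of $V$. For large $\lambda$, (3) gives
$$\big|\mathbb E[\delta(e(Y))\mid V\subseteq Y]\big|\le2\cdot2^{|V|}/S.\tag{4}$$

*Removing conflicts.* Möbius inversion gives
$$\mathbf 1[Y\text{ is conflict-free}]=\sum_{V\subseteq Y}\beta_V,\qquad\beta_V=\sum_{\substack{V'\subseteq V\\ \text{conflict-free}}}(-1)^{|V\setminus V'|}.$$
Here $\beta_\emptyset=1$ and $|\beta_V|\le2^{|V|}$. If a member of $V$ conflicts with no other member, then toggling it cancels the terms, and $\beta_V=0$. Let $\mathcal V$ be the family of the remaining sets. All their components in the conflict graph have size at least two. That graph has at most $|W|(e\Delta)^j$ connected sets of size $j$, so
$$\sum_{V\in\mathcal V}(4\mu')^{|V|}\le\exp\Big(\sum_{j\ge2}|W|(4e\Delta\mu')^j\Big)=\exp\big(O(\lambda^{-1/3}\ln^4\lambda)\big)=1+o(1).$$
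Since $\Pr[V\subseteq Y]\le(\mu')^{|V|}$, the expansion shows that $Y$ is conflict-free with probability $1-o(1)$. Together with (4), it also gives
$$\big|\mathbb E\big[\delta(e(Y))\,\mathbf 1[Y\text{ is conflict-free}]\big]\big|\le\frac2S\sum_{V\in\mathcal V}(4\mu')^{|V|}\le\frac{2+o(1)}S.$$
Dividing, we get $|\mathbb E\,\delta(e(X_1))|\le3/S$. ■

### 5.5 Proof of Theorem 5.2

Fix a time $\tau\le T$ and a bank $b$. Fix wirings and hidden sets for which $b$ succeeds at time $\tau$. Consider the following test. Run the agent on all wirings, pads and observations. Accept if $F_\tau(\hat s_\tau)$ and $y_\tau$ differ on at most $\ell\lambda/8$ unspoiled gates of bank $b$. By (b), the test accepts whenever $\hat s_\tau$ has at most $\lambda/(100m)$ mistakes in that bank.

Forming the pads and running the test takes a circuit of polynomial size, with a bound that does not depend on $S$. Choose $S$ larger than this bound and larger than $(T+1)\lambda^2$.

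Now modify the experiment. For $t=0,\dots,\tau$ in turn, and one successful bank at a time, replace the unspoiled coordinates of $y_t$ by fresh uniform bits. Use the new values in $\mathrm{pad}_{t+1}$ and, when $t=\tau$, in the test.

Consider the replacement for one bank at time $t$. If $t>0$, the unspoiled coordinates of $y_{t-1}$ are already uniform, and they are used only in $\mathrm{pad}_t$. So the corresponding coordinates of $\mathrm{pad}_t$ can be drawn uniformly, without reference to $s_t$. The other coordinates of $\mathrm{pad}_t$ involve only tainted registers of $s_t$. The outputs of the bank's spoiled gates depend only on registers in $E$.

Hence the experiment depends on the contents of this bank at time $t$ only through its disclosure and its unspoiled outputs. All remaining randomness is independent of these, and we may fix it. By Lemma 5.5, the replacement changes the acceptance probability by at most $4/S$. All replacements together change it by at most $4(T+1)\lambda/S=o(1)$.

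In the final experiment, $y_\tau$ is uniform on the unspoiled gates of bank $b$, and there are at least $\ell\lambda/2$ of them. The outputs of a bank depend only on $\lambda$ parities and $\lambda$ flags. So $F_\tau(\hat s_\tau)$ takes one of at most $4^\lambda$ values on these gates, whatever the agent does. By Hoeffding's inequality, the test accepts with probability at most $4^\lambda e^{-\ell\lambda/16}=o(1)$.

The test therefore accepts with probability $o(1)$ in the original experiment too. By Lemma 5.4, with probability $1-o(1)$ the agent makes more than $\lambda/(100m)$ mistakes in bank $b$ at time $\tau$. Summing over banks and times, its expected number of mistakes is at least
$$(1-o(1))\frac{T\lambda^2}{100m}\ge\frac{nT}{200k}.$$
The wirings and states are independent of the hidden sets and of the agent's coins. Some fixed choice of them therefore attains this bound. That choice is the required domain, initial state and action sequence. ■

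## 6 Conclusion

In domains of fixed fan-in $k$, with random observation and feedback delayed by one step, learning and filtering are tractable whenever $(k+1)p^k>1$. This includes producing the state estimates. Under sparse LPN, the resulting threshold $q\sim\ln k/k$ is asymptotically exact. Above it the state is still identifiable, but no polynomial-time agent can follow it in all such domains.

Several questions remain open. Our hard domains use a new action at every step, and we do not know whether a fixed set of actions gives the same constant. Our algorithm bounds the number of parents of a fluent, which is more restrictive than bounding the width of DNF conditions. We also do not know whether the delay in feedback can be removed, or where the threshold lies for any fixed $k\ge2$.
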